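# A Short Proof of the Sample Cover Bound for Invariant Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance to data transformations can reduce the complexity of a model class. Zhu, An and Huang quantified this effect by bounding the covering number of an invariant Lipschitz class on a sample by its covering number on a *sample cover*, a subset from which transformations approximately recover the sample. Their proof integrates gradients along paths and transfers covers by matrix algebra. This paper gives a proof that uses only the intermediate value theorem, subadditivity of length, and one triangle inequality. The key observation is that an invariant model takes finitely many values on the orbits of a sample, so a path must pay to pass through every other value. The proof keeps the original constant and applies to every norm and every set of transformations. We also show that the constant is optimal, and that it must be doubled if the centers of a cover are required to lie in the model class.

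## 1 Introduction

Many prediction tasks have labels that survive rotating, flipping or cropping the input. A model that respects such transformations has less freedom to fit a sample, because its output at one example constrains its outputs at all examples resembling a transformed copy.

Zhu, An and Huang [1] made this intuition precise without assuming that the transformations form a group or preserve distances. They measure the distance between two examples by the cost of a path, where travel inside the orbits of the sample is free. Suppose that each of $n$ examples is within distance $\epsilon$ of one of $m$ representatives. Their main theorem [1, Theorem 3.4] says that an invariant $\kappa$-Lipschitz class then needs to be covered only on the representatives, at a loss of $\kappa\epsilon\sqrt{1-m/n}$ in the radius.

The difficulty lies in controlling a model along a path. The orbits can be arbitrary sets, the path can enter and leave them infinitely often, and the model need not be differentiable. The only earlier proof we know, in [1, Appendix B.1], approaches this through the gradient of the model. It also uses an assignment matrix, its pseudoinverse and a matrix square root to move covers among three evaluations of the class.

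**Contributions.** We prove the theorem by looking at the *values* of the model along a path. Free travel accounts for at most $n$ of these values, and deleting finitely many points does not shorten an interval. This removes all differentiation from the proof. The transfer of covers, whose idea we keep from [1], then takes one line.

We also settle an ambiguity in the statement. The definition of a cover in [1] asks for centers in the model class, whereas the proofs there construct and use centers outside it. We prove the theorem in the latter sense. In the former sense it is false, and we give the optimal replacement.

## 2 Preliminaries

**Data transformations.** The input space $\mathcal X$ is a subset of a vector space with norm $\|\cdot\|$. Let $\mathcal G$ be any set of maps $\mathcal X\to\mathcal X$. The *orbit* of $x$ is $\mathcal G(x)=\{g(x):g\in\mathcal G\}$. We fix a sample $\mathcal S=\{x_i\}_{i=1}^n$, in which repeated examples count as separate elements.

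**Model invariance.** A model $h:\mathcal X\to\mathbb R$ is *invariant* to $\mathcal G$ if $h(g(x))=h(x)$ for all $g\in\mathcal G$ and $x\in\mathcal S$. In [1] this is required on the whole support of the data distribution, but we need it only on the sample. The model is *$\kappa$-Lipschitz* if $|h(x)-h(y)|\le\kappa\|x-y\|$ for all $x,y\in\mathcal X$.

**Complexity measurements.** Let $\mathcal H$ be a nonempty model class and $\mathbb P$ a probability measure on finitely many examples. A *$\tau$-cover* of $\mathcal H$ is a set of real functions on those examples, called centers, such that every $h\in\mathcal H$ is within $L_2(\mathbb P)$ distance $\tau$ of a center. The *covering number* $N(\tau,\mathcal H,L_2(\mathbb P))$ is the least size of a $\tau$-cover. It is $\infty$ when no finite cover exists, in particular when $\tau<0$.

A cover is *proper* if its centers are restrictions of members of $\mathcal H$. We write $N^\circ$ for the least size of a proper cover, so $N\le N^\circ$. Dudley's entropy integral bound requires only $N$ [2].

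## 3 Covering Numbers of Invariant Models

We first recall sample covers (Section 3.1). We then state the bound and compare the two proofs (Section 3.2), and finally discuss its sharpness (Section 3.3).

### 3.1 Sample Covers and Their Weights

The notions in this subsection are from [1]. The pseudometric induced by $\mathcal G$ is

$$
\rho_{\mathcal G}(x,y)=\inf_\gamma\int_\gamma c\,ds,
\qquad
c(r)=\begin{cases}0,& r\in\bigcup_{z\in\mathcal S}\mathcal G(z),\\ 1,&\text{otherwise.}\end{cases}
$$

The infimum is over paths $\gamma:[0,1]\to\mathcal X$ from $x$ to $y$, and $ds$ is arc length for $\|\cdot\|$. We call the integral the *cost* of $\gamma$.

**Definition 3.1 (Sample cover).** A subset $\hat{\mathcal S}\subseteq\mathcal S$ is an *$\epsilon$-sample cover* if every $x\in\mathcal S$ has a representative $\pi(x)\in\hat{\mathcal S}$ with $\rho_{\mathcal G}(x,\pi(x))\le\epsilon$. Members of $\hat{\mathcal S}$ represent themselves, and other ties are broken arbitrarily.

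The convention that members represent themselves is used implicitly in [1] (see Remark A.1). The weight of $z\in\hat{\mathcal S}$ is $p(z)=|\pi^{-1}(z)|$. The two empirical norms are given by

$$
\|f\|_{L_2(\mathbb P_{\mathcal S})}^2=\frac1n\sum_{x\in\mathcal S}f(x)^2,
\qquad
\|f\|_{L_2(\mathbb P_{\hat{\mathcal S}})}^2=\frac1n\sum_{z\in\hat{\mathcal S}}p(z)f(z)^2 .
$$

We abbreviate them to $\|f\|_{\mathcal S}$ and $\|f\|_{\hat{\mathcal S}}$.

### 3.2 The Bound for Lipschitz Models

The following is Theorem 3.4 of [1]. Appendix A.1 contains the complete proof.

**Theorem 3.2.** *Let $\mathcal S$ be a sample of size $n$, and suppose that each model in $\mathcal H$ is $\kappa$-Lipschitz and invariant to $\mathcal G$. Then for every $\tau$,*

$$
N\big(\tau,\mathcal H,L_2(\mathbb P_{\mathcal S})\big)
\le
\inf_{\epsilon\ge0,\ \hat{\mathcal S}}
N\Big(\tau-\kappa\epsilon\sqrt{1-|\hat{\mathcal S}|/n},\ \mathcal H,\ L_2(\mathbb P_{\hat{\mathcal S}})\Big),
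\tag{1}
$$

*where $\hat{\mathcal S}$ ranges over the $\epsilon$-sample covers of $\mathcal S$.*

Both our proof and the original have two tasks.

**Comparing an example with its representative.** The first task is to show that $|h(x)-h(\pi(x))|\le\kappa\epsilon$. The argument in [1] bounds this difference by $\int_\gamma\|\nabla h\|\,ds$ and equates that integral with $\int_\gamma\|\nabla h\|\,c\,ds$ by invariance. This step needs repair, because an invariant model can have a nonzero gradient on an orbit. For example, take planar rotations and $h(x)=\|x\|_2$, and let $\gamma$ be an arc of the unit circle joining two examples. The first integral is the length of the arc, and the second is zero.

One can repair the step by differentiating $h\circ\gamma$ almost everywhere and showing that the derivative vanishes almost everywhere on each level set. Our proof needs none of this differentiation theory. It uses invariance only to see that $h$ takes finitely many values where $c=0$.

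**Transferring a cover.** The second task is to extend a center from $\hat{\mathcal S}$ to $\mathcal S$. As in [1], we give each example the value at its representative. We never need to invert this extension or to know that it is injective, so the matrices and the intermediate cover disappear.

### 3.3 Sharpness and Proper Covers

The extended centers need not belong to $\mathcal H$, either here or in [1]. The next proposition gives the exact price of requiring that they do. It is proved in Appendix A.2 and is not needed for Theorem 3.2.

**Proposition 3.3.** *Under the assumptions of Theorem 3.2,*

$$
N^\circ\big(\tau,\mathcal H,L_2(\mathbb P_{\mathcal S})\big)
\le
\inf_{\epsilon\ge0,\ \hat{\mathcal S}}
N^\circ\Big(\tau-2\kappa\epsilon\sqrt{1-|\hat{\mathcal S}|/n},\ \mathcal H,\ L_2(\mathbb P_{\hat{\mathcal S}})\Big).
\tag{2}
$$

*The coefficients of $\kappa\epsilon\sqrt{1-|\hat{\mathcal S}|/n}$, namely $1$ in (1) and $2$ in (2), cannot be decreased.*

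Since $N\le N^\circ$, the right side of (1) may be read with either kind of cover. By Proposition 3.3, the left side must allow arbitrary centers.

## 4 Related Work

**Covering the sample.** The closest work is [1]. The pseudometric, the sample cover, Theorem 3.2, and the plan of proving it by a pointwise estimate and an extension of centers all come from that paper. Our contributions are the argument for the pointwise estimate, the shorter transfer, and Proposition 3.3.

**Covering the input space.** Other analyses cover a base space or quotient of the input space [3, 4, 5, 6]. In particular, [4, 6] use the fact that a Lipschitz function invariant under a group of isometries is also Lipschitz for the quotient distance $\min_g\|g(x)-y\|$. That distance involves a single jump between two orbits. For general transformations, a path defining $\rho_{\mathcal G}$ can benefit from the orbits of all the examples, so this fact does not directly give the estimate needed here.

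**Lengths of curves.** Our pointwise estimate adapts a classical device from geometric measure theory. To show that a connected set has length at least its diameter, one maps it to the line by a Lipschitz function and notes that the image is an interval [7, Chapter 3]. We use the model as the map and discard finitely many values. The principle that level sets can be ignored along curves is also familiar as the locality of upper gradients [8, Chapter 6]. Our proofs invoke no result from these works.

## 5 Conclusion

The sample cover bound follows from two elementary facts: an invariant model has finitely many values on the orbits of a sample, and copying values from representatives preserves the weighted empirical norm. The resulting proof is free of derivatives and matrices, and it gives the optimal loss in radius for both arbitrary and proper covers. A smaller coefficient would require further assumptions on the models or the data.

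## References

[1] S. Zhu, B. An and F. Huang. Understanding the generalization benefit of model invariance from a data perspective. *NeurIPS*, 2021. arXiv:2111.05529.

[2] N. Srebro and K. Sridharan. Note on refined Dudley integral covering number bound. Unpublished note, home.ttic.edu/~karthik/dudley.pdf.

[3] J. Sokolić, R. Giryes, G. Sapiro and M. Rodrigues. Generalization error of invariant classifiers. *AISTATS*, 2017.

[4] A. Sannai, M. Imaizumi and M. Kawano. Improved generalization bounds of group invariant/equivariant deep networks via quotient feature spaces. *UAI*, 2021. arXiv:1910.06552.

[5] M. Petrache and S. Trivedi. Approximation-generalization trade-offs under (approximate) group equivariance. *NeurIPS*, 2023. arXiv:2305.17592.

[6] Y. Sverdlov, B. Friedman, S. Hordan and N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008, 2026.

[7] K. J. Falconer. *The Geometry of Fractal Sets*. Cambridge University Press, 1985.

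[8] J. Heinonen, P. Koskela, N. Shanmugalingam and J. T. Tyson. *Sobolev Spaces on Metric Measure Spaces*. Cambridge University Press, 2015.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.2

**Problem setup.** Fix $\epsilon\ge0$ and an $\epsilon$-sample cover $\hat{\mathcal S}$ of size $m$, with representative map $\pi$. Put $\delta=\kappa\epsilon\sqrt{1-m/n}$.

**Step (I): every $h\in\mathcal H$ is within $\delta$ of $h\circ\pi$.** Let $\gamma$ be a path of finite cost from $x\in\mathcal S$ to $\pi(x)$, and let $u=h\circ\gamma$. Since $h(\mathcal S)$ is finite and $u$ is continuous, the set $\{t:u(t)\notin h(\mathcal S)\}$ is open. It is therefore a union of at most countably many disjoint intervals $I_j$. By invariance, $h$ maps the orbits of the sample into $h(\mathcal S)$, so $c\circ\gamma=1$ on every $I_j$.

By the intermediate value theorem, the intervals $u(I_j)$ contain all the numbers between $h(x)$ and $h(\pi(x))$, except for the finitely many in $h(\mathcal S)$. Hence

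$$
|h(x)-h(\pi(x))|
\ \le\ \sum_j\operatorname{length}\big(u(I_j)\big)
\ \le\ \kappa\sum_j\operatorname{length}\big(\gamma|_{I_j}\big)
\ \le\ \kappa\int_\gamma c\,ds .
$$

The middle inequality holds because $|u(s)-u(t)|\le\kappa\|\gamma(s)-\gamma(t)\|$ and a chord is no longer than its arc. Taking the infimum over $\gamma$ gives $|h(x)-h(\pi(x))|\le\kappa\epsilon$. The difference is zero at the $m$ members of $\hat{\mathcal S}$, so $\|h-h\circ\pi\|_{\mathcal S}\le\delta$.

**Step (II): composing with $\pi$ transfers covers.** For any $h\in\mathcal H$ and $f:\hat{\mathcal S}\to\mathbb R$, Step (I) and the definition of the weights $p$ give

$$
\|h-f\circ\pi\|_{\mathcal S}
\ \le\ \|h-h\circ\pi\|_{\mathcal S}+\|(h-f)\circ\pi\|_{\mathcal S}
\ \le\ \delta+\|h-f\|_{\hat{\mathcal S}} .
\tag{3}
$$

Thus $f\mapsto f\circ\pi$ sends every $(\tau-\delta)$-cover on $\hat{\mathcal S}$ to a $\tau$-cover on $\mathcal S$ of no greater size. As $\epsilon$ and $\hat{\mathcal S}$ were arbitrary, (1) follows. $\qquad\blacksquare$

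### A.2 Proof of Proposition 3.3

**Upper bound.** Keep the notation of Appendix A.1. For $h,f\in\mathcal H$, inequality (3) and Step (I) applied to $f$ give

$$
\|h-f\|_{\mathcal S}\le\|h-f\circ\pi\|_{\mathcal S}+\|f\circ\pi-f\|_{\mathcal S}\le2\delta+\|h-f\|_{\hat{\mathcal S}} .
$$

So models that form a $(\tau-2\delta)$-cover on $\hat{\mathcal S}$ also form a $\tau$-cover on $\mathcal S$. This proves (2).

**Sharpness.** Fix any $1\le m<n$ and $\kappa,\epsilon>0$, and take $\mathcal X=\mathbb R$ and $\mathcal G=\{\mathrm{id}\}$. Let $\hat{\mathcal S}=\{0,-1,\dots,-(m-1)\}$. Form $\mathcal S$ by adding $n-m$ copies of the point $\epsilon$, each represented by $0$. Let $\mathcal H=\{h,-h\}$ with $h(x)=\kappa\max(x,0)$.

Both models vanish on $\hat{\mathcal S}$, so there $N=N^\circ=1$ at every nonnegative radius. On $\mathcal S$ the two models are at distance $2\delta$. Hence on $\mathcal S$ we have $N=2$ at radii in $[0,\delta)$, and $N^\circ=2$ at radii in $[0,2\delta)$. Taking $\tau=a\delta$ shows that (1) fails with any coefficient $a\in[0,1)$, and that (2) fails with any coefficient $a\in[0,2)$. $\qquad\blacksquare$

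**Remark A.1 (Tie-breaking).** The text of [1] permits arbitrary tie-breaking, but its count of $n-m$ error terms assumes that $\pi$ fixes $\hat{\mathcal S}$. For a general $\pi$ that moves $k$ examples, our proof applies with $\delta=\kappa\epsilon\sqrt{k/n}$.

One cannot replace $k$ by $n-m$ in that case. On $\mathbb R$ with $\mathcal G=\{\mathrm{id}\}$ and $\kappa=\epsilon=1$, take $\mathcal S=\{0,1,2\}$ and $\hat{\mathcal S}=\{0,1\}$, with $\pi(0)=\pi(1)=0$ and $\pi(2)=1$. The models $x\mapsto\pm x$ have norm $1/\sqrt3$ on $\hat{\mathcal S}$ and norm $\sqrt{5/3}$ on $\mathcal S$. At $\tau=2/\sqrt3$, inequality (1) with these weights would read $2\le1$.
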